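# The Price of Tree-by-Tree Expansion in Multi-Objective Conflict-Based Search: Separated Agents with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Objective Conflict-Based Search (MO-CBS) starts one search tree for every combination of the agents' individual Pareto-optimal paths. Its tree-by-tree variant saves memory by visiting these roots one at a time, but opens trees that best-first search would discard. This article determines how many. We consider $n$ agents in disjoint copies of a fixed zone that offers a choice of routes, with $M$ independent, continuous uniform costs per edge and a uniformly random root order. The expected number of opened trees, divided by the expected number of Pareto-optimal solutions, is asymptotic to $\ln^2 n$ for $M=2$ and to $\frac{M-1}{M-2}\ln n$ for fixed $M\ge3$. These expressions do not depend on the zone or the cost range. We also find both expectations asymptotically, including their leading constants.

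**Note to Practitioners.** The order of the roots matters even when agents never meet. A bad order opens all of the exponentially many trees. In the model studied here, a random order opens only a polylogarithmic factor more than the best order. The guarantee concerns opened trees, not the time spent discarding roots.

## I. Introduction

Multi-Objective Multi-Agent Path Finding (MOMAPF) asks for the Pareto-optimal ways to route agents without collisions when each edge carries $M$ costs. Ren, Rathinam and Choset [1] solve it with a forest of search trees. MO-CBS keeps all roots in one queue, while MO-CBS-t finishes each tree before generating the next root.

Their experiments show that there are far more roots than solutions, and that MO-CBS-t usually does only moderately more work than MO-CBS. This raises a question: *how many unnecessary trees does tree-by-tree expansion open?*

We answer it in a model that isolates the effect of the order. Agents occupy $n$ disjoint copies of a fixed zone with a choice of routes, costs are independent and uniform on an interval, and roots are visited in uniformly random order. Let $\#\mathrm{Sol}$ count the Pareto-optimal solutions and $\#\mathrm{Open}$ the trees opened by MO-CBS-t. Put $d=M-1$. For an explicit constant $A>0$ we prove

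$$
\mathbb E\,\#\mathrm{Sol}\sim A\Big(\frac{n^2}{d\ln n}\Big)^{d},\qquad
\frac{\mathbb E\,\#\mathrm{Open}}{\mathbb E\,\#\mathrm{Sol}}\sim
\begin{cases}\ln^2 n,&M=2,\\[2pt] \frac{M-1}{M-2}\ln n,&M\ge3.\end{cases}
$$

If the root costs were independent uniform points, the ratio would be of the order of the logarithm of the number of roots [11], which is $\Theta(n)$. The additive structure of the forest makes it much smaller.

The proof finds the size of the front after randomly deleting roots, over almost the whole range of deletion rates. Its main step is a sum rule for the number of front points multiplied by the number of zones in which neighboring points differ. The second factor can be found from rough counting estimates, and this gives the first factor precisely.

Sec. II reviews related work, Sec. III defines the model and Sec. IV recalls the algorithms. Sec. V introduces random thinning, Sec. VI contains the analysis and Sec. VII concludes.

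## II. Related Work

### A. Multi-Objective Multi-Agent Path Finding

MO-CBS builds on Conflict-Based Search [2]. Cost splitting [3] and binary branching [4] reduce its duplicated search. Finding the non-dominated roots is a Pareto sum computation [5]. To our knowledge, the number of trees opened by MO-CBS-t has not been analyzed.

### B. Random Pareto Fronts

With $O(n)$ bounded integer variables and $d+1$ random linear objectives, the expected front has size $O(n^{2d})$ [6]–[8]. For random unconstrained 0–1 problems, [9] proves a lower bound of $\Omega(n^d)$. Experiments on uniform knapsack instances led to a conjecture of quadratic growth [10]. These bounds leave a polynomial gap, so they cannot detect a logarithmic overhead. Sharp results on Pareto records, the points not dominated by earlier ones, are known for independent samples [11].

### C. Techniques

Our use of thinning follows Clarkson and Shor [12]. Lemma 1 adapts the gap and witness arguments of [6], [7]. The doubling step in Lemma 5 is Lueker's subset-sum argument [13], and the scale $\ln^2 n/n$ appears in his work on knapsack integrality gaps [14]. Removing one variable and integrating by parts against Gibbs weights is standard for spin glasses [15].

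We also use the Shapley–Folkman lemma [16]. It states that a point in the convex hull of a sum of sets in $\mathbb R^M$ is a sum of points of their convex hulls, all but at most $M$ of which lie in the sets themselves.

## III. Problem Formulation

Fix $M\ge2$ and $C_{\max}>1$. A *zone* is a finite graph with edge set $E$, where waits are self-loops, together with a team of one or more agents that has a conflict-free plan. A plan is described by the vector $x\in\mathbb Z^E$ counting its uses of each edge.

The instance consists of $n$ disjoint copies of one zone. Zone $i$ has a cost matrix $C^i\in[1,C_{\max}]^{M\times E}$, and all entries are independent and uniform. This is the continuous version of the cost distribution in [1]. Plan $x$ costs $C^ix$.

A plan with more than $C_{\max}$ times the least possible number of actions is always dominated. The remaining count vectors form a finite set $X$ of *options*.

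**Assumption.** No single option minimizes $a\cdot x$ over $X$ for all $a\in[1,C_{\max}]^E$.

This holds, for example, for an agent on an empty grid whose start and goal differ in both coordinates. If it fails, the front is a single point.

A *state* is an element $\sigma\in X^n$, with cost $g(\sigma)=\sum_iC^i\sigma_i$. Almost surely, distinct states differ in every objective. Thus $\tau$ dominates $\sigma$ exactly when $g(\tau)<g(\sigma)$ in all coordinates.

Let $X_i\subseteq X$ be the options that are non-dominated under $C^i$. The *roots* are the states in $\prod_iX_i$, and $\#\mathrm{Sol}$ is the number of non-dominated roots.

Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and the constant $R\ge1$ bounds every $|C^ix|$. Positive constants $K,c$ depend only on the zone, $M$ and $C_{\max}$, and may change between occurrences. A quantity is *tiny* if it is $O(n^{-r})$ for every $r$.

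## IV. A Brief Review of MO-CBS

A team with several agents is treated as one meta-agent [2]. With one agent per zone, the algorithms are exactly those of [1].

Both algorithms maintain a set $\mathcal C$ of solution costs. The procedure *Filter* discards a root if some vector in $\mathcal C$ is no larger than its cost. Otherwise, we say that its tree is *opened*. In our model an opened root is conflict-free. Its cost enters $\mathcal C$, and *Update* removes the costs that it dominates.

MO-CBS takes roots in lexicographic order of cost, so it opens exactly $\#\mathrm{Sol}$ trees. MO-CBS-t opens a root exactly when no earlier root dominates it. In decreasing order of the first objective, it opens every tree. We write $\#\mathrm{Open}$ for the number opened in uniformly random order.

## V. Random Thinning of the Search Forest

### A. From Orders to Thinnings

Keep each root independently with probability $u=e^{-s}$. Let $P(s)$ be the expected number of kept roots that no kept root dominates. A root with $r$ dominating roots precedes all of them with probability $1/(r+1)=\int_0^\infty u(1-u)^r\,ds$. Hence

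$$
\mathbb E\,\#\mathrm{Sol}=P(0),\qquad \mathbb E\,\#\mathrm{Open}=\int_0^\infty P(s)\,ds. \tag{1}
$$

### B. Faces of the Front

A *system* is a set $I$ of zones. Its states, roots and costs are defined as before. We thin it by tossing a coin for every state, whether or not that state is a root.

Let $N(p)$ count all roots with $g(\sigma)<p$. The point $p$ is *covered* if one of these roots is kept.

**Definition 1.** Let $1\le k\le M$, let $\sigma$ be a kept root, and let $H\in\mathbb R^{M-k}$. Put $p=(g_1(\sigma),\dots,g_k(\sigma),H)$. The pair $(\sigma,H)$ is *$k$-minimal* if $(g_{k+1}(\sigma),\dots,g_M(\sigma))<H$ and $p$ is not covered. The measure $\mu_k=\mu_k^I$ on these pairs is counting measure in $\sigma$ times Lebesgue measure in $H$. We also regard it as a measure on the points $p$.

For the full system, $\mu_M$ has expected total mass $P(s)$.

For $k\ge2$, let $L=\sup\{z:p+z\mathbf e_k\text{ is not covered}\}$. If $L$ is finite, it is determined by a *witness* $\tau\neq\sigma$. This is the kept root with least $g_k$ among those below $p$ in all other coordinates. Let $\operatorname{dist}(\sigma,\tau)$ count the zones where the two differ. Directly from the definitions,

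$$
\int f\,d\mu_{k-1}=\int\Big(\int_0^L f(p+z\mathbf e_k)\,dz\Big)d\mu_k. \tag{2}
$$

Now remove zone $i$, and put $I'=I\setminus\{i\}$. For each $y\in X$, the coins of states that use $y$ in zone $i$ give a thinning of $I'$, called *thinning $y$*. These thinnings are independent. Write $\sigma=(\sigma',x)$ and $p=p'+C^ix$, let $H'$ be the last $M-k$ coordinates of $p'$, and define

$$
L_y=\sup\{z\in\mathbb R:\ p'+z\mathbf e_k-C^i(y-x)\text{ is not covered in thinning }y\}.
$$

Up to null events, $(\sigma,H)$ is $k$-minimal exactly when $x\in X_i$, the pair $(\sigma',H')$ is $k$-minimal in thinning $x$, and $\min_{y\in X_i}L_y>0$. This minimum then equals $L$. Put $L'=L_x$.

Each $L_y$ is the $k$th coordinate of $C^i(y-x)$ plus a term, possibly infinite, that does not involve row $k$ of $C^i$. Thus, given everything except that row,

$$
\Pr(0<L_y\le z)\le Kz\qquad(y\ne x). \tag{3}
$$

### C. A General Upper Bound

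Let $\operatorname{area}(B)$ count the unit lattice cubes met by the projection of $B$ onto coordinates $2,\dots,M$. Put $\lambda=\min\{n,(n/s)\ln(2+n/s)\}$.

**Lemma 1.** Let $0\le s\le n\ln|X|$, and let $B\subseteq\mathbb R^M$ be determined by the costs. Suppose that for each $J\subseteq I$ with $|J|<k$ there is a set $B_J\supseteq B$, determined by the costs of $I\setminus J$, with $\mathbb E\operatorname{area}(B_J)\le\alpha$. Then $\mathbb E\mu_k(B)\le K\alpha\lambda^{k-1}$. For $k\ge2$, also

$$
\mathbb E\int_B 1_{\{L\le1\}}\operatorname{dist}(\sigma,\tau)\,d\mu_k\le K\alpha n\lambda^{k-2}.
$$

*Proof.* Replacing $B_J$ by $\bigcap_{J'\supseteq J}B_{J'}$, we may assume that the sets increase with $J$. We use induction on $k$. Each $H$ belongs to at most one 1-minimal pair, which settles $k=1$.

Let $k\ge2$, and let a superscript $+$ denote enlargement by $R+1$. Sum over zones $i$ and distinct options $x,y$ of $\sigma,\tau$ in that zone. By (3) and (2), the displayed expectation is at most

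$$
K\sum_i\mathbb E\int 1_{\{p'\text{ within }R\text{ of }B_{\{i\}}\}}\min(L',1)\,d\mu_k^{I\setminus\{i\}}
\le K\sum_i\mathbb E\mu_{k-1}^{I\setminus\{i\}}(B_{\{i\}}^+).
$$

Induction gives the second claim.

Put $j=cs/\ln(2+n/s)$ with $c$ small. If $j\ge1$, at most $(en|X|/j)^j\le e^s/2$ states lie within distance $j$ of $\sigma$. Condition on the costs and on $(\sigma,H)$ being $k$-minimal. With probability at least $1/2$, no other root within distance $j$ is kept.

In that event, either $L>1$, or $L\le1$ and $\operatorname{dist}(\sigma,\tau)\ge\max(1,j)$. Using (2) for the first case,

$$
\mathbb E\mu_k(B)\le2\,\mathbb E\mu_{k-1}(B^+)+\frac{K\alpha n\lambda^{k-2}}{\max(1,j)}\le K\alpha\lambda^{k-1}.\qquad\blacksquare
$$

In particular, the cube $B_0=\{|p|\le2Rn\}$ satisfies

$$
\mathbb E\mu_k(B_0)\le Kn^d\lambda^{k-1},\qquad\text{and so}\qquad P(s)\le K(n\lambda)^d. \tag{4}
$$

## VI. Analysis

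Set

$$
\delta=(\ln n)^{-M},\qquad \eta=\delta^2,\qquad \theta=\delta^{8M}.
$$

Until Theorem 2, $s=s(n)$ is an arbitrary sequence in $[0,n\theta^3]$, and all systems have at least $n-2M$ zones. Put

$$
\Lambda=s+d\ln n,\qquad T_k=n^d(n/\Lambda)^{k-1}.
$$

Then $\lambda\le K(n/\Lambda)\ln n$.

Let $\Delta$ be the simplex of weights $w\ge0$ with $w\cdot\mathbf 1=1$. Let $\Delta_\delta$ be its part where all entries are at least $\delta$. The *net* is $\Delta\cap n^{-1}\mathbb Z^M$.

### A. A Single Zone

For a cost matrix $C$ and a vector $w$ in a small neighborhood of $\Delta$, put $a=C^{\mathsf T}w$. Let $x_w$ minimize $a\cdot x$, and let $\mathrm{gap}_w$ be the difference between the values of the best two options. The entries of $a$ are independent, with a density $f_w\le K$. Therefore

$$
\Pr(\mathrm{gap}_w\le z)\le Kz. \tag{5}
$$

Define $\bar g(w)=\mathbb E[Cx_w]$ and the limit front $\Gamma=\bar g(\Delta)$.

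**Lemma 2.** There are vertices $x^*,y^*$ of $\operatorname{conv}X$, an event $O$ and a constant $b>0$ with the following properties, where $v=C(y^*-x^*)$.

1. On $O$, each $w\in\Delta$ has $x^*$ or $y^*$ as a minimizer. Both options are non-dominated if $v$ has entries of both signs.
2. Restricted to $O$, the law of $v$ has density at least $c$ on $[-3b,3b]^M$.

Moreover, $\bar g$ is Lipschitz, and $w\cdot(\bar g(w')-\bar g(w))\ge c|w-w'|^2$ for $w,w'\in\Delta$.

*Proof.* By the Assumption, some $a^*\in(1,C_{\max})^E$ is minimized over $\operatorname{conv}X$ exactly on an edge $[x^*,y^*]$. Let $O$ be a small neighborhood of the matrix whose rows all equal $a^*$. On $O$, options off this edge are worse than both endpoints in every objective. This gives property 1. The linear map $C\mapsto v$ is onto and vanishes at the center of $O$, which gives property 2.

If $x_w\ne x_{w'}$, then $\mathrm{gap}_w\le K|w-w'|$. So (5) makes $\bar g$ Lipschitz.

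Finally, $w\cdot C(x_{w'}-x_w)$ is nonnegative. It equals $|w\cdot v|$ when $O$ holds and $w\cdot v$, $w'\cdot v$ have opposite signs. Integrating over this wedge, whose angle is at least $c|w-w'|$, proves the last claim. ∎

Replacing one of $x^*,y^*$ by the other is called a *switch*.

The last inequality, applied in both directions, shows that the last $d$ coordinates of $\bar g(w)$ determine $w$. We write $\int_\Gamma\psi$ for the integral of $\psi(w)$ with respect to Lebesgue measure in those coordinates. By invariance of domain, the interior of $\Delta$ has positive measure. Fix a continuous map $\hat w:\mathbb R^M\to\Delta$ with $\hat w(\bar g(w))=w$.

Choose $V\in\mathbb R^E$ with $V\cdot(y-x^*)>0$ for all options $y\ne x^*$. Define

$$
D(x,y)=1_{\{x=x^*\}}V\cdot(y-x^*),\qquad D(\sigma,\tau)=\sum_iD(\sigma_i,\tau_i).
$$

Then $0\le D\le K\operatorname{dist}$. For $\beta>0$, define the Gibbs distribution $\nu(x)=e^{-\beta a\cdot(x-x_w)}/Z$ on $X$.

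**Lemma 3.** Given $C$, draw $x,y$ independently from $\nu$. There are continuous positive functions $\kappa,\kappa_D$ on $\Delta$ such that, uniformly as $\beta\to\infty$,

$$
\beta\,\mathbb E\ln Z\to\kappa,\qquad \beta\,\mathbb ED(x,y)\to\kappa_D,
$$
$$
\beta^2\,\mathbb E[a\cdot(x-x_w)]\to\kappa,\qquad \beta\,\mathbb E[C(x-x_w)]\to0.
$$

*Proof.* The first two expectations have the form $\mathbb E\Phi(\nu)$, where $\Phi\ge0$ is Lipschitz and vanishes at point masses.

Let $\ell$ range over the maximal collinear subsets of $X$ with at least two points, and let $\xi_\ell$ be a Euclidean unit vector along $\ell$. The value of $\Phi$ at $\nu$ conditioned on $\ell$ has the form $\Phi_\ell(\beta a\cdot\xi_\ell)$, with $\Phi_\ell(z)\le Ke^{-|z|}$. Comparing $\nu$ with its restriction to the heaviest line through $x_w$ gives

$$
\Phi(\nu)=\sum_{\ell\ni x_w}\Phi_\ell(\beta a\cdot\xi_\ell)+O\Big(\sum e^{-\beta\max(|a\cdot\xi_\ell|,|a\cdot\xi_{\ell'}|)}\Big),
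$$

where the last sum is over distinct lines through $x_w$. Such lines are not parallel, so the error has expectation $O(\beta^{-2})$.

In the term for $\ell$, substitute $a=a'+(z/\beta)\xi_\ell$ with $a'\perp\xi_\ell$. The density $f_w(r)$ is jointly continuous, except when $w$ has a single nonzero entry and $r$ is an endpoint of the support. Almost every $a'$ avoids these exceptions and has no tie between $\ell$ and another option. Dominated convergence gives

$$
\beta\,\mathbb E\Phi(\nu)\to\sum_\ell\rho_\ell(w)\int_{\mathbb R}\Phi_\ell(z)\,dz.
$$

Here $\rho_\ell(w)$ is the integral of the density of $a$ over the part of $\xi_\ell^\perp$ where $\ell$ is optimal.

The same argument works when $w$ varies along a convergent sequence. So the limit is continuous, and convergence is uniform on a neighborhood of $\Delta$. The line through $x^*,y^*$ makes both limits positive on $\Delta$.

The function $\mathbb E\ln Z$ is convex in $\beta$, with derivative $-\mathbb E[a\cdot(x-x_w)]$. Take difference quotients between $\beta$ and $(1\pm r)\beta$, and then let $r\to0$. This proves the third limit.

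The function $w\cdot\bar g(w)-\beta^{-1}\mathbb E\ln Z$ is concave in $w$, with gradient $\mathbb E[Cx]$. Its first term has the Lipschitz gradient $\bar g$. Difference quotients with steps $\pm r/\beta$ give $\beta|\mathbb E[Cx]-\bar g(w)|\le Kr+o(1)/r$. This proves the fourth limit. ∎

### B. Roots Near a Supporting Hyperplane

For a system $I$ and $w\in\Delta$, put $\gamma_w=\sum_{i\in I}C^ix^i_w$. Define the *height* and the *lateral position* of a point by

$$
h_w(p)=w\cdot(p-\gamma_w),\qquad t(p)=(p_1-p_M,\dots,p_d-p_M).
$$

Set

$$
\beta_w=\frac{2n\kappa(w)}{\Lambda},\qquad h_w^*=\frac{\Lambda}{2\beta_w}=\Theta(\Lambda^2/n).
$$

We use $\nu$ also for the product Gibbs distribution on states.

If at most $n$ independent variables satisfy $\mathbb E[e^{|Y_i|/2}-1]\le K\Lambda/n$, the exponential moment bound gives

$$
\Pr\Big(\big|\textstyle\sum_i(Y_i-\mathbb EY_i)\big|>\zeta\Lambda\Big)\le2e^{-c\zeta^2\Lambda}\qquad(0<\zeta\le1). \tag{6}
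$$

For $\beta\in[\beta_w/2,\beta_w]$, (5) verifies this hypothesis for $\ln Z$, $D(x,y)$, $\beta a\cdot(x-x_w)$ and each coordinate of $C(x-x_w)$.

Fix $0<\varepsilon\le1$. A state is *low* if its height is at most $(1+\varepsilon)h_w^*$. Let $\mathcal Z_w$ be the event that $\sum_i\ln Z_i\le(1+\varepsilon)\Lambda/2$ at $\beta=\beta_w$. It has probability at least $1-e^{-c_\varepsilon\Lambda}$, for some $c_\varepsilon>0$. For fixed $\zeta$, a pair of states is *atypical* if

$$
\Big|D(\sigma,\tau)-\frac{\kappa_D(w)}{2\kappa(w)}\Lambda\Big|>\zeta\Lambda.
$$

**Lemma 4.** Count the ordered pairs of distinct low states with $|t(g(\sigma)-g(\tau))|\le r$, and count zero if $\mathcal Z_w$ fails. The expected count is at most $r^de^{(2+2\varepsilon+o(1))\Lambda}$. If only atypical pairs are counted, each with weight $1+D(\sigma,\tau)$, the bound improves by a factor $e^{-c\zeta^2\Lambda}$.

*Proof.* Condition on all the vectors $a^i$. They determine $\nu$, the low states and $\mathcal Z_w$. On $\mathcal Z_w$, each low state has $\nu(\sigma)\ge e^{-(1+\varepsilon)\Lambda}$.

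The columns of the matrices remain independent. The map $p\mapsto(w\cdot p,t(p))$ preserves volume, so the lateral position of column $e$ of $C^i$ has conditional density at most $K/f_w(a^i_e)$.

Distinct low states differ in a zone whose gap is at most $2h_w^*$. The conditional probability that they are laterally within $r$ is thus at most $Kr^d\sum_iY_i$, where

$$
Y_i=1_{\{\mathrm{gap}^i_w\le2h_w^*\}}\sum_e\frac1{f_w(a_e^i)}.
$$

Weighting by $1/f_w(a_e^i)$ makes $a_e^i$ uniform, up to a constant factor, and (5) remains valid. Hence $\sum_i\mathbb EY_i\le Knh_w^*\le K\Lambda^2$. Summing against $e^{2(1+\varepsilon)\Lambda}\nu(\sigma)\nu(\tau)$ proves the first claim.

For the second claim, draw $\sigma,\tau$ from $\nu$. Omitting zone $i$ changes $D$ by $O(1)$ and makes it independent of $Y_i$. Now apply Lemma 3, (6) and Cauchy–Schwarz, using $\mathbb ED^2\le K\Lambda^2$. ∎

**Lemma 5.** There is $c_\varepsilon>0$ such that, for each $w\in\Delta_\delta$ and large $n$, the following holds with probability at least $1-e^{-c_\varepsilon\Lambda}$. Every point $p$ with $|t(p-\gamma_w)|\le c_\varepsilon\Lambda$ and $h_w(p)\ge(1+\varepsilon)h_w^*$ satisfies $uN(p)\ge\ln^3n$.

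*Proof.* Let $\alpha>0$ be a small constant. In this proof $K$ does not depend on $\alpha$, and each random step fails with probability at most $e^{-c_\alpha\Lambda}$. Lateral positions are measured from $\gamma_w$. Reserve $\alpha n$ zones, which initially use $x_w$.

*Step 1: many roots of small height.* On the other zones use $\beta=\beta_w(1-\alpha)/(1+5\alpha)$. By Lemma 3, (6) and Markov's inequality, all states outside a set of $\nu$-mass $e^{-c'\Lambda}$ satisfy

$$
\nu(\sigma)\le e^{-(1+4\alpha)\Lambda},\qquad h_w(g(\sigma))\le(1+K\alpha)h_w^*,\qquad |t(g(\sigma)-\gamma_w)|\le\alpha\Lambda,
$$

for some $c'\in(0,\alpha)$.

If option $y'$ dominates $y$, then $C(y-y')\ge0$ and $\nu(y)\le e^{-\beta w\cdot C(y-y')}$. Integrating over two rows gives $\mathbb E\nu(X\setminus X_i)\le K/(\delta\beta^2)=o(1/\beta)$. Since $\nu(X_i)\ge1/|X|$, we may apply (6) to $-\ln\nu(X_i)$. It shows that the roots have mass at least $2e^{-c'\Lambda}$. So the set $\mathcal G$ of roots with the three properties has size at least $e^{(1+3\alpha)\Lambda}$.

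*Step 2: these roots are spread out.* Divide lateral space into cells of side $1/n$. Call a cell *rich* if it contains at least $e^{s+2\alpha\Lambda}$ members of $\mathcal G$. At most $(Kn\Lambda)^d$ cells are occupied, so at least half of $\mathcal G$ lies in rich cells.

Apply Lemma 4 with $K\alpha$ in place of $\varepsilon$. By Markov's inequality, at most $n^{-d}e^{(2+K\alpha)\Lambda}$ pairs share a cell. Cauchy–Schwarz then gives at least $n^de^{-K\alpha\Lambda}$ rich cells. Their union has density at least $e^{-K\alpha\Lambda}$ in some cube $Q$ of side $b$ within distance $2\alpha\Lambda$ of the origin. Let $F$ be its intersection with $Q$.

*Step 3: switches fill the gaps.* By Lemma 2, using extra randomness, we can mark each reserved zone independently with probability $c$ so that, given a mark, $O$ holds and $(w\cdot v,t(v))$ is uniform on $[-b,b]^M$. Switching a marked zone adds height $|w\cdot v|$ and an independent lateral shift, uniform on $[-b,b]^d$.

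Split the reserve into three equal groups. For any constant $K_1$, each group supplies at least $cK_1\alpha\Lambda$ switches of height at most $K_1\Lambda/n$. Such a switch yields a root unless all entries of $v$ have one sign. That forces $|v|\le K_1\Lambda/(n\delta)=o(1)$ and has conditional probability $o(1)$. We skip those switches.

- *First group.* For each shift $z$, replace $F$ by $(F\cup(F+z))\cap Q$. If $F$ has density $\phi\le1/2$, the increase is at most $\phi$ and has mean $2^{-d}\phi(1-\phi)$. So the density grows by a constant factor with constant probability. After $K\alpha\Lambda$ switches it exceeds $1/2$.

- *Second group.* This group supplies $K\alpha\Lambda$ shifts of each sign pattern whose entries have modulus in $[b/8,b/4]$. Applied greedily, they move the center of $Q$ to within $b/4$ of any target of norm at most $2\alpha\Lambda$.

- *Third group.* Let $K_1$ depend on $\alpha$, so that this group supplies $K\Lambda$ switches. For a given target, each one puts the target in the translated set $F$ with probability at least $2^{-d-2}$. All fail with probability at most $e^{-3\Lambda}$. Take a union bound over the at most $e^{2\Lambda}$ targets in $n^{-1}\mathbb Z^d$.

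The first two groups add height at most $K\alpha h_w^*$. Only one switch from the third group is used, and it adds $o(h_w^*)$.

Thus, whenever $|t(p-\gamma_w)|\le\alpha\Lambda$, at least $e^{s+2\alpha\Lambda}$ roots of height at most $(1+K\alpha)h_w^*$ lie laterally within $2/n$ of $p$. For these roots, each coordinate of $p-g(\sigma)$ is within $4/n=o(h_w^*)$ of $w\cdot(p-g(\sigma))$. Choosing $K\alpha<\varepsilon/2$ puts them all below $p$. ∎

### C. The Shape of the Front

Except with tiny probability, a system has the following properties for all $w\in\Delta$ simultaneously.

- (a) $|\gamma_w-n\bar g(w)|\le n^{2/3}$.
- (b) For all $z\ge0$, at most $Knz+n^{2/3}$ zones have $\mathrm{gap}_w\le z$.
- (c) In all but $\ln n/\sqrt{\ln\ln n}$ zones, $w$ and its nearest net point have the same unique minimizer.
- (d) For each box in $[-b,b]^M$ of volume $z$, at least $cnz-n^{2/3}$ zones satisfy $O$ and have $v$ in that box.

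For (c), an exceptional zone has gap $O(1/n)$ at the net point, and the number of such zones is binomial with bounded mean. The other properties follow from Hoeffding's inequality on grids of spacing $1/n$, using (c) to extend (a).

Call $I$ *tame* if $I\setminus J$ satisfies (a)–(d) for some $J$ with $|J|\le d$. Then $I$ satisfies them up to additive constants. By (b), in a tame system

$$
\text{a state of height at most }nz^2\text{ differs from }(x_w^i)_i\text{ in at most }K(nz+n^{2/3})\text{ zones.} \tag{7}
$$

**Lemma 6.** Let the system be tame, let $w\in\Delta_\delta$, and let $|p-n\bar g(w)|\le2n\theta$. If $|z|\le4R$ and $w\cdot z\ge\eta/2$, then $N(p+z)\ge n^{\ln\ln n}N(p)$ for large $n$.

*Proof.* Divide $z$ into $j=\lceil\ln n\rceil$ equal steps. It suffices to show that each step multiplies $N$ by at least $\ln n$.

Put $\eta'=\eta/(2j)$ and $z_0=(z-(w\cdot z)\mathbf 1)/j$. Since $w\cdot z_0=0$, some coordinate $m$ of $z_0$ is nonpositive. Consider the box of vectors $z_0+z'$ with $z'_m\in(-\delta\eta'/2,0)$ and all other entries of $z'$ in $(\eta'/2,\eta')$.

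Every $v$ in this box has entries of both signs and satisfies $w\cdot v>0$ and $v\le z/j$. By (d), at least $cn\delta\eta'^M$ zones offer such a switch away from $x_w$.

All roots involved have height at most $3n\theta$. By (7), they differ from the minimizers in at most $Kn\sqrt\theta$ zones. So each root counted before a step can use at least half of these switches, and each use produces a root counted after the step. Each resulting root arises in at most $Kn\sqrt\theta$ ways. The gain is therefore at least $c\delta\eta'^M/\sqrt\theta\ge\ln n$. ∎

**Definition 2.** A point $p$ is a *frontier point* if $uN(p)\le\ln^2n$ and $uN(p+\mathbf 1/n)\ge n^{-3M}$.

Suppose that the system is tame, and that $p$ is a frontier point within $n\theta$ of $n\bar g(w)$ for some $w\in\Delta_\delta$. For $|z|\le3R$, Lemma 6 gives

$$
w\cdot z\ge\eta\ \Rightarrow\ uN(p+z)\ge n,\qquad
w\cdot z\le-\eta\ \Rightarrow\ uN(p+z)\text{ is tiny}. \tag{8}
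$$

**Definition 3.** A point $p$ is *good* if the system is tame and some net point $w\in\Delta_\delta$ satisfies these conditions:

- $|p-n\bar g(w)|\le n\theta/2$ and $\mathcal Z_w$ holds.
- Every $q$ with $|q-p|\le1$ and $h_w(q)\ge(1+\varepsilon)h_w^*$ has $uN(q)\ge\ln^3n$.

**Lemma 7.** Let $|I|\ge n-M$.

1. The non-frontier points of $B_0$ have expected $\mu_k$-mass $O(n^{-2})$.
2. Let $B$ consist of the frontier points that are not good and either are root costs or lie within $2n\theta$ of $n\Gamma$. Then $\mathbb E\mu_k(B)=o(T_k)$. For $k\ge2$, also $\mathbb E\int_B1_{\{L\le1\}}D\,d\mu_k=o(\Lambda T_k)$.

*Proof.* Given the costs, a candidate pair at $p$ is $k$-minimal with probability $u(1-u)^{N(p)}$. This is at most $2e^{-uN(p)/2}$ times the corresponding probability at rate $u/2$. By (4), the points with $uN(p)>\ln^2n$ have tiny expected mass.

Cover $B_0$ by $Kn^{2M}$ half-open cubes of side $1/n$. Given the costs, a cube containing a point with $uN(p+\mathbf 1/n)<n^{-3M}$ has expected mass at most $n^{-3M}$. This proves part 1.

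For part 2, fix $J$ with $|J|\le d$, and suppose that $I'=I\setminus J$ satisfies (a)–(d). Let $p\in B$, and let $\mathcal K$ be the convex hull of the root costs of $I'$ plus $\mathbb R_{\ge0}^M$.

Some root lies below $p+\mathbf 1/n$, so $p+\mathbf 1\in\mathcal K$. On the other hand, $p-K\Lambda\mathbf 1\notin\mathcal K$ for large $K$. Otherwise, Shapley–Folkman and arbitrary switches in $\lceil3\Lambda\rceil$ zones supplied by (d) would give $2^{3\Lambda}>e^s\ln^2n$ roots of $I$ below $p$.

Taking a supporting hyperplane at the boundary of $\mathcal K$, we obtain

$$
p=y+z+r\mathbf 1,\qquad |r|\le K\Lambda,\qquad z\ge0,\qquad \tilde w\cdot z=0,
$$

where $\tilde w\in\Delta$ and $y$ minimizes $\tilde w$ over the convex hull. Let $w$ be the net point nearest to $\tilde w$. By (c), $|y-\gamma_w^{I'}|=o(\Lambda)$.

If $p$ is a root cost, its restriction to $I'$ has $\tilde w$-height at most $K\Lambda$. Then (7) and (a) place $p$ within $o(n\theta)$ of $n\Gamma$. So in all cases $|p-n\bar g(w^\circ)|\le2n\theta$ for some $w^\circ\in\Delta$. Comparing the two resulting estimates of $\tilde w\cdot p$, Lemma 2 gives $|\tilde w-w^\circ|\le K\sqrt\theta=o(\delta)$.

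Suppose that $w^\circ\in\Delta_{2\delta}$. Then $w\in\Delta_\delta$ and $z=0$. Hence $|p-\gamma_w^{I'}|\le K\Lambda$ and $|t(p-\gamma_w^{I'})|=o(\Lambda)$. If $\mathcal Z_w$ and the conclusion of Lemma 5 both held for $I'$ with $\varepsilon/2$, restoring the zones in $J$ at their minimizers would show that $p$ is good. So one of them fails.

We may therefore take $B_J$ to be the union of:

- the $2n\theta$-neighborhood of $n\bar g(\Delta\setminus\Delta_{2\delta})$;
- the $K\Lambda$-neighborhoods of $\gamma_w^{I'}$ for the failing net points $w\in\Delta_\delta$;
- all of $B_0$, if $I'$ violates (a)–(d).

The first set has area at most $K\delta n^d$, because $\bar g$ is Lipschitz. The second has expected area at most $Kn^d\Lambda^de^{-c_\varepsilon\Lambda}$. The third has tiny expected area. Apply Lemma 1, using $\delta(\ln n)^d\to0$. ∎

### D. A Sum Rule

Let $U$ be the $n\theta$-neighborhood of $n\Gamma$. For a continuous function $\psi\ge0$ on $\Delta$, write $\mu_k[\psi]=\int_U\psi(\hat w(p/n))\,d\mu_k$.

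**Lemma 8.** Let $k\ge2$ and $I'=I\setminus\{i\}$, with $|I'|\ge n-M$. If $\mathbb E\mu_{k-1}^{I'}(U)=O(T_{k-1})$, then

$$
\mathbb E\mu_k^I[\psi]=\frac n\Lambda\,\mathbb E\mu_{k-1}^{I'}[2\kappa w_k\psi]+o(T_k).
$$

*Proof.* Put $\varphi=2\kappa\psi/\kappa_D$. We evaluate in two ways the quantity

$$
S=\frac1\Lambda\,\mathbb E\int_U\varphi(\hat w(p/n))\,1_{\{L\le1\}}D(\sigma,\tau)\,d\mu_k^I.
$$

*Step 1: most witness pairs are typical.* Fix a small $\zeta>0$, and choose $\varepsilon$ much smaller than $\zeta^2$. By Lemma 7, we may restrict attention to good frontier points $p$. Let $w$ be the associated net point.

Given the costs and $k$-minimality, a point $q=p+z\mathbf e_k$ with $z\ge0$ is uncovered with probability at most $\exp(\ln^2n-uN(q))$. Apply this with (8) and Definition 3. Except with tiny conditional probability,

$$
w_kL\le\eta,\qquad h_w(p+L\mathbf e_k)\le(1+\varepsilon)h_w^*.
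$$

Both $g(\sigma)$ and $g(\tau)$ are at most $p+L\mathbf e_k$, and both have nonnegative height. So both states are low, and their costs lie within $2h_w^*/\delta=e^{o(\Lambda)}/n$ of that point. For a given pair of states, $H$ thus ranges over measure at most $n^{-(M-k)}e^{o(\Lambda)}$.

Both states are kept with probability $u^2$. Summing Lemma 4 over the net, the expected mass of atypical pairs, weighted by $1+D$, is at most

$$
n^d\,u^2\,n^{-d}\,n^{-(M-k)}e^{(2+2\varepsilon-c\zeta^2+o(1))\Lambda}
=n^{d+k-1}e^{(2\varepsilon-c\zeta^2+o(1))\Lambda}=o(T_k).
$$

For the other pairs, $D/\Lambda=\kappa_D(w)/(2\kappa(w))+O(\zeta)$ and $\hat w(p/n)=w+o(1)$. Hence

$$
S=(1+O(\zeta))\,\mathbb E\mu_k^I[\psi]+o(T_k). \tag{9}
$$

*Step 2: remove one zone.* All zones contribute equally to $S$. Use Sec. V-B with $x=x^*$ and $C=C^i$. This gives

$$
S=\frac{|I|}\Lambda\,\mathbb E\int\mathbb E'\big[1_U(p)\,\varphi(\hat w(p/n))\,W\big]\,d\mu_k^{I'},
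$$
$$
W=1_{\{x^*\in X_i,\ 0<L\le1\}}\,V\cdot(y-x^*).
$$

Here $y$ minimizes $L_y$ over $X_i$, and $\mathbb E'$ averages over $C$ and all thinnings except $x^*$. By (3), $\mathbb E'W\le K\min(L',1)$.

Call $(\sigma',H')$ *central* if $I'$ is tame and $|p'-n\bar g(w)|\le3n\theta/4$ for some $w\in\Delta_\delta$. Fix such a $w$ as a function of $p'$. Call the pair *regular* if, in addition, $p'$ is a frontier point and $w_kL'\le\eta$.

By Lemma 7 and the conditional estimate in Step 1, central pairs that are not regular have expected mass $O(n^{-2})$. For a non-central pair within $R$ of $U$, the segment $p'+[0,\min(L',1)]\mathbf e_k$ contains no good point. By (2) and Lemma 7, all irregular pairs therefore contribute $o(T_k)$ to $S$.

*Step 3: allow dominated options.* Fix a regular pair. Then $p\in U$ and $\hat w(p/n)=w+o(1)$ for every $C$. By (8), for each $C$, the following implications hold for all options $y$, except with tiny probability over the other thinnings:

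$$
w\cdot C(y-x^*)>3\eta\ \Rightarrow\ L_y>L',\qquad
w\cdot C(y-x^*)\le-\eta\ \Rightarrow\ L_y<0. \tag{10}
$$

Let $\tilde y$ minimize $L_y$ over all of $X$. Put $\tilde L=L_{\tilde y}$ and $\tilde W=1_{\{\tilde L>0\}}V\cdot(\tilde y-x^*)$.

Fix a row $m\ne k$. Suppose that (10) holds, and that any two options differ by more than $4\eta/\delta$ in objective $m$. We claim that $W=\tilde W$.

If $w\cdot C(x^*-x_w)\ge\eta$, both vanish, since $x_w\in X_i$ and $L_{x_w}<0$. Otherwise, every option with $L_y\le L'$, including $x^*$, is within $4\eta$ of the least weighted cost. Such an option cannot be dominated, since a dominating option would save more than $4\eta$. This proves the claim.

The condition on row $m$ fails with probability at most $K\eta/\delta=K\delta$. Both $W$ and $\tilde W$ vanish unless $0<L_y\le L'$ for some $y\ne x^*$. Since (3) uses only row $k$,

$$
\mathbb E'|W-\tilde W|\le K\delta L'+\text{tiny}.
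$$

*Step 4: integrate by parts.* Let $\partial$ denote differentiation in row $k$ of $C$, in direction $V$. The function $\max(\tilde L,0)$ is Lipschitz in this row, and its derivative is $\tilde W$ almost everywhere. At $\beta=\beta_w$, Lemma 3 gives

$$
\mathbb E'\partial\nu(x^*)=\beta w_k\,\mathbb E'\Big[\nu(x^*)\sum_y\nu(y)\,V\cdot(y-x^*)\Big]=w_k\kappa_D(w)+o(1).
$$

Set $f=\max(\tilde L,0)-L'\nu(x^*)$. Since the entries are uniform,

$$
\mathbb E'\partial f=\sum_e\frac{V_e}{C_{\max}-1}\Big(\mathbb E'[f\mid C_{ke}=C_{\max}]-\mathbb E'[f\mid C_{ke}=1]\Big).
$$

Always $|f|\le L'$. If $\mathrm{gap}_w>3\eta$ and (10) holds, then $\max(\tilde L,0)=L'1_{\{x_w=x^*\}}$. In that case $|f|\le KL'e^{-3\beta\eta}=o(L')$. Given row $k$, the probability that $\mathrm{gap}_w\le3\eta$ is at most $K\eta/\delta=o(1)$. It follows that, uniformly over regular pairs,

$$
\mathbb E'W=L'\big(w_k\kappa_D(w)+o(1)\big)+\text{tiny}. \tag{11}
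$$

*Step 5: sum the segments.* The segments $p'+[0,L']\mathbf e_k$ of regular pairs lie in $U$. They carry all but $o(T_{k-1})$ of $\mathbb E\mu_{k-1}^{I'}(U)$, as we now check.

By Lemma 7, it suffices to consider good frontier points on segments. If such a point is within distance 1 of its base $p'$, the pair is central. If it is farther away, (8) shows that $p'$ is not a frontier point. The irregular pairs involved therefore have expected mass $O(n^{-2})$, and each segment has length $O(n)$ inside $U$.

Now (2) and (11) give

$$
S=\frac n\Lambda\,\mathbb E\mu_{k-1}^{I'}[2\kappa w_k\psi]+o(T_k).
$$

Compare this with (9) and let $\zeta\to0$. ∎

### E. The Number of Opened Trees

Define

$$
A=\int_\Gamma\big(2\kappa(w)\big)^d\,w_2\cdots w_M\ \in(0,\infty).
$$

**Theorem 1 (Thinned fronts).** In the model of Sec. III, uniformly for $0\le s\le n/(\ln n)^{24M^2}$,

$$
P(s)\sim A\Big(\frac{n^2}{s+d\ln n}\Big)^d.
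$$

*Proof.* We first show that $n^{-d}\,\mathbb E\mu_1[\psi]\to\int_\Gamma\psi$. The measure $\mu_1$ is the image of Lebesgue measure under $H\mapsto(\phi(H),H)$. Here $\phi(H)$ is the least first cost of a kept root whose other costs are below $H$, when such a root exists.

Fix $w$ in the interior of $\Delta$, and let $H$ be the last $d$ coordinates of $n\bar g(w)$. Property (a) gives $\phi(H)\ge n\bar g_1(w)-n^{2/3}/w_1$.

By (d), linearly many zones offer a switch away from $x_w$ that lowers each of the last $d$ costs by a constant depending on $w$. Put $j=\lceil n\theta^2\rceil$ and switch any $j$ out of $2j$ such zones. This gives at least $2^j$ roots whose last costs are below $H$ and whose first cost is $n\bar g_1(w)+o(n\theta)$. Since $u2^j\to\infty$, one of them is kept with probability tending to 1.

Thus $(\phi(H),H)$ lies within $o(n\theta)$ of $n\bar g(w)$ with probability tending to 1. The projection of $\bar g(\partial\Delta)$ is null. After scaling by $n$, the integrand eventually vanishes at each point outside the projection of $\Gamma$. Bounded convergence proves the claim.

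Apply Lemma 8 for $k=2,\dots,M$, using the first $n-M+k$ zones at stage $k$. Each stage supplies the hypothesis of the next, and we obtain $\mathbb E\mu_M(U)\sim AT_M$. By Lemma 7, the expected mass outside $U$ is $o(T_M)$. The sequence $s(n)$ was arbitrary, so the convergence is uniform. ∎

**Theorem 2 (Price of tree-by-tree expansion).** In the model of Sec. III, with uniformly random root order,

$$
\mathbb E\,\#\mathrm{Sol}\sim A\Big(\frac{n^2}{d\ln n}\Big)^d,\qquad
\mathbb E\,\#\mathrm{Open}\sim
\begin{cases}A\,n^2\ln n,&M=2,\\[4pt] \dfrac{A\,n^{2d}}{(d-1)(d\ln n)^{d-1}},&M\ge3.\end{cases}
$$

The ratio of the expectations is therefore asymptotic to $\ln^2n$ for $M=2$ and to $\frac{M-1}{M-2}\ln n$ for $M\ge3$.

*Proof.* The first formula is Theorem 1 at $s=0$. For the second, use (1). Integrating Theorem 1 over $[0,n\theta^3]$ gives the stated main terms.

By (4), the range $[n\theta^3,n\ln|X|]$ contributes $O(n^2(\ln\ln n)^2)$ if $d=1$, and at most $n^{d+1+o(1)}$ if $d\ge2$. Both are of smaller order. The remaining range contributes at most 1, because $P(s)\le e^{-s}|X|^n$. ∎

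**Remark.** For $M\ge3$, the integral in (1) is dominated by $s=O(\ln n)$. For $M=2$, every scale of $s$ up to $n^{1-o(1)}$ contributes equally, which explains the extra logarithm.

## VII. Conclusion and Future Work

For agents in separate identical zones with continuous uniform costs, tree-by-tree expansion in random order opens only a polylogarithmic factor more trees than best-first search. To leading order, this factor depends only on the numbers of zones and objectives.

The analysis does not cover conflicts that must be resolved inside the search trees, where opening one tree can add many solutions to $\mathcal C$. It also does not cover the small integer costs used in the experiments of [1], since ties then limit the size of the front. Both are natural next steps. Another is to analyze deterministic orders that advance through the agents' path indices like a counter.
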